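# Purely Differentially Private Subgroup Discovery at Two Sites: Without Infinitely-Often Oblivious Transfer, Publishing All Qualities Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sites want to find a subgroup of high quality in the union of their databases, while each keeps its records differentially private from the other. With secure computation, the error is logarithmic in the number of subgroups. Without it, the obvious method is for each site to publish private estimates of all its counts, which can be exponentially worse. We prove that under pure $\varepsilon$-differential privacy this method is optimal for every finite description language, up to factors polylogarithmic in the number $n$ of records and the number of subgroups. The result covers every additive error $E\ge1/\varepsilon$, provided that $\varepsilon$ is below an inverse polylogarithm or $E\ge\sqrt n$. It allows any number of rounds and any polylogarithmic approximation ratio. A computationally private protocol that beats the bound on a fixed task yields infinitely-often semi-honest oblivious transfer.

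For $(\varepsilon,\delta)$-privacy with $\delta$ slightly below $1/n$ and $E\ge\sqrt n$, the same holds with an extra factor $\sqrt{\log|X|}$, where $X$ is the data domain. For conjunctions of bounded length we determine both accuracy thresholds up to polylogarithmic factors. We also show that on large databases, beating the pure threshold with statistical privacy and a trusted helper costs nearly one bit per subgroup.

## 1 Introduction

Two hospitals may suspect that some combination of patient attributes predicts a complication, yet neither may show its records to the other. Subgroup discovery is designed to find such combinations. It is awkward to distribute, because the subgroup that is best on the pooled data can look unremarkable at every site [26].

Grosskreutz, Lemmen and Rüping [12] solve the problem with one encrypted circuit per candidate subgroup and a third party that colludes with nobody. The circuits account for more than 95% of their running time. They ask whether the circuits can be replaced, how harmful the leakage caused by pruning is, and whether collusion can be tolerated. Behind these questions is a common one: *how much cryptography can be saved by accepting some leakage and some error?*

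We answer it with leakage measured by differential privacy. There are two baselines. Using oblivious transfer (OT), the sites can emulate a trusted curator, whose error among $R$ subgroups is $O(\log R/\varepsilon)$. Using no cryptography, each site can publish private estimates of all $R$ counts. The second method looks wasteful, since only one subgroup is wanted. One expects that exchanging candidates, polling and pruning would give something in between.

In this paper we show that, in the worst case and up to polylogarithmic factors, nothing lies in between.

- **Every language (Theorem 2).** Suppose a purely private two-site protocol finds one subgroup with error $E\ge1/\varepsilon$, where $\varepsilon$ is below an inverse polylogarithm or $E\ge\sqrt n$. Then all qualities can be published with the same privacy and nearly the same error. If the protocol is only computationally private, then either the same conclusion holds or infinitely-often OT exists.
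- **Approximate privacy (Theorem 7).** For small $\delta$ and $E\ge\sqrt n$, at most a further factor $\sqrt{\log |X|}$ can be gained.
- **Helpers (Theorem 8).** We bound from below the traffic that a trusted third party must handle in a statistically private protocol.
- **Conjunctions (Corollary 10).** For at most $L$ constraints on $m$ binary attributes, with $L$ fixed, the thresholds are as follows.

| Setting | Error, up to polylogarithmic factors |
|---|---|
| pure privacy, without OT | $\min\{n,\ \sqrt{nm/\varepsilon},\ m^{(L+1)/2}/\varepsilon\}$ |
| approximate privacy, without OT | $\min\{n,\ \sqrt{n\sqrt m/\varepsilon},\ m^{L/2}/\varepsilon\}$ |
| with OT | at most $1/\varepsilon$ |

All sites are semi-honest. In the computational statements, the mining task is fixed while the security parameter grows.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the publishing protocol, and Section 5 proves that it is nearly optimal. Section 6 treats the other settings, and Section 7 concludes.

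## 2 Related Work

Scholz [26] showed that local and global subgroup qualities can diverge. Wurst and Scholz [28] responded with an interactive algorithm that prunes on partial counts. The protocols of [12] hide everything except the result and the class sizes.

McGregor et al. [22] initiated the study of accuracy limits in two-party differential privacy. They treat Hamming distance and a specially constructed function, and they observe that pure privacy bounds information cost. Related arguments give lower bounds for selection in the local model [9] and with access to noisy aggregates [3]. We use the same connection, together with the argument of Bar-Yossef et al. [4] for the $\ell_\infty$ problem.

OT is known to be necessary for nontrivially accurate private computation of XOR [14]. For the inner product, nontrivial accuracy implies key agreement [15], and error $O(n^{1/6})$ implies OT [16]. Both [15] and [16] ask for characterizations that cover more functionalities. We give one, up to polylogarithmic factors and with infinitely-often OT, for selection from an arbitrary language.

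Query release can be reduced to selection by repeatedly searching for a badly answered query [13, 17]. The number of calls in these reductions grows with $\log|X|$ and $(n/E)^2$, and each call consumes privacy. For conjunctions, this loses powers of the very parameters one wants to determine. Theorem 2 has neither loss.

Our publishing protocol is assembled from the net mechanism [6], the exponential mechanism [23] and inverse-sensitivity scores [2]. We make no priority claim for it, and its near-optimality *among publishing methods* is a packing argument in the style of [18]. Our contribution is that finding a single subgroup is no easier. Section 6.1 uses fingerprinting [7, 10] in its score form [8], with a family of distributions related to the exponential tilts of [21].

## 3 Preliminaries

### 3.1 Subgroup Discovery

Let $X$ be a finite set of attribute vectors. A *language* $\mathcal L$ is any set of $R$ descriptions $s:X\to\{0,1\}$. Sites A and B each hold $n$ records from $X\times\{+,-\}$, with $n$ even. On their union $D$, the Piatetsky-Shapiro quality is
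$$q(D,s)=(1-p_0)\,|D^+[s]|-p_0\,|D^-[s]|,$$
where $p_0$ is the fraction of positive records. A protocol has *ratio* $\gamma\ge1$ and *error* $E$ if, on every input and with probability at least $2/3$, the common output $s$ of the sites satisfies
$$q(D,s)\ge q_{\max}/\gamma-E .$$

Fix $x_0\in X$ and put $v(x)=(s(x)-s(x_0))_{s\in\mathcal L}$. Let $V^+$ and $V^-$ be the sums of $v(x)$ over the positive and the negative records. Constants cancel in $q$, so
$$q(D,\cdot)=(1-p_0)V^+-p_0V^-. \tag{1}$$
Define the set of *profiles*
$$\mathcal A_t=\Big\{\sum_{i=1}^t b_i\,v(x_i):\ x_i\in X,\ b_i=\pm1\Big\}.$$
These sets are symmetric, they increase with $t$, and $\mathcal A_t+\mathcal A_u=\mathcal A_{t+u}$. We write $\|\cdot\|$ for the maximum norm. Let $N(t,E)$ be the least number of closed cubes of radius $E$ that cover $\mathcal A_t$. Note that $N(t,E)=1$ for $t\le E$.

The *neutral database* has $n/2$ copies each of $(x_0,+)$ and $(x_0,-)$. For $t\le n/2$, a site *realizes* the profile $\sum b_iv(x_i)$ by replacing, for each $i$, one neutral record $(x_0,b_i)$ with $(x_i,b_i)$. If A realizes $y^A$ and B realizes $-y^B$, then
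$$q(D,\cdot)=\tfrac12(y^A-y^B). \tag{2}$$

Throughout, $0<\varepsilon\le1$ and $\ell=\log_2(4nR)$. The letter $C$ denotes absolute constants. In each statement, $\Lambda$ denotes $(\gamma\ell)^C$ for a sufficiently large $C$.

### 3.2 Privacy

As in [12], the class sizes are public. Two databases are *neighbors* if they differ by replacing one record with another of the same label. A protocol is *$(\varepsilon,\delta)$-private* if, for either site with any input, any neighbors $D,D'$ at the other site, and any test $F$,
$$\Pr[F(\mathsf{view}(D))=1]\le e^{\varepsilon}\Pr[F(\mathsf{view}(D'))=1]+\delta .$$
We omit $\delta$ when it is zero.

For *computational* privacy [24], we fix $X,\mathcal L,n,\varepsilon,\delta$ and introduce a security parameter $\kappa$. Sites and tests run in probabilistic time polynomial in $\kappa$, and a negligible term is added to $\delta$. For an efficient algorithm with a fixed finite range, the inequality then holds for all events and all inputs with a single negligible term. We ignore the coins used to sample from fixed finite distributions, since they can be resampled from the outcome.

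By *io-OT* we mean semi-honest oblivious transfer that is correct and secure on an infinite set of security parameters. We call a protocol *private without OT* if it is private in the statistical sense above, or if it is computationally private and io-OT does not exist.

### 3.3 Results We Use

**Fact A** (Alon et al. [1]). Let $\mathcal F\subset\mathbb R^R$ have at least two points, with pairwise distances in $(r,4r]$. Then there are $d\ge\ln|\mathcal F|/(C\ln^2 2R)$ coordinates $s_1,\dots,s_d$, reals $\theta_j$, and points $y^\sigma\in\mathcal F$ indexed by $\sigma\in\{\pm1\}^d$, such that $\sigma_j(y^\sigma_{s_j}-\theta_j)\ge r/4$ for all $\sigma$ and $j$.

**Fact B** (Bar-Yossef et al. [4]). Let $\Pi_{ab}$ be the transcript distribution of a private-coin two-party protocol on inputs $a,b$. The Hellinger distance $h$ satisfies
$$h^2(\Pi_{ab},\Pi_{a'b})+h^2(\Pi_{ab'},\Pi_{a'b'})\le2h^2(\Pi_{ab},\Pi_{a'b'}).$$
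We normalize $h$ so that $h^2\le \mathrm{TV}\le\sqrt2\,h$.

**Fact C** (Wullschleger [27, Ch. 7]). There is a constant $\zeta_0>0$ with the following property. Suppose an efficient protocol gives a sender uniform bits $o_0,o_1$, and gives a receiver a uniform bit $e$ and a bit that equals $o_e$ except with probability $\zeta_0$. Suppose that no efficient algorithm predicts $e$ from the sender's view, or $o_{1-e}$ from the receiver's view, with advantage above $\zeta_0$. Then semi-honest OT exists.

The adversary in [27] also learns whether the receiver's bit is correct, which changes the advantages by only $O(\zeta_0)$. The reduction is black-box and keeps $\kappa$. Hypotheses that hold on an infinite set of $\kappa$ therefore give io-OT.

## 4 A Protocol That Publishes All Qualities

By (1), it suffices for each site to publish its local vectors $V^+,V^-\in\mathcal A_n$. The protocol approximates such a vector in stages. Each stage halves the number of records needed to express the remainder.

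Put $J=\lfloor\log_2n\rfloor+1$, $t_i=\lfloor n/2^{i-1}\rfloor$ and $t_*=16J\ln(100J)/\varepsilon$. Let $E_0$ be the least radius such that
$$\ln N(t,E_0)\le \frac{\varepsilon t}{16J}\qquad\text{for all }t\le n. \tag{3}$$

> **Protocol 1: Publishing All Qualities**
>
> INPUT: the local databases. Each site runs lines 1–5 for $V=V^+$ and for $V=V^-$.
>
> 1. Set $y=0$.
> 2. For $i=1,2,\dots$, as long as $t_i\ge t_*$, perform lines 3 and 4.
> 3. For each center $z$ of a fixed minimum cover of $\mathcal A_{t_i}$ of radius $E_0$, let $g(z)$ be the least $u\le n$ with $\operatorname{dist}(V-y-z,\mathcal A_u)\le iE_0$. Put $g(z)=n$ if there is none.
> 4. Draw $z$ with probability proportional to $\exp(-\varepsilon g(z)/4J)$, and add it to $y$.
> 5. Send $y$.
>
> OUTPUT: the qualities obtained from (1), and a subgroup that maximizes them.

**Proposition 1.** *Protocol 1 is $\varepsilon$-private. With probability at least $0.96$, it estimates all qualities within $2(JE_0+t_*)$.*

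*Proof.* Replacing a record changes one of the two vectors by an element of $\mathcal A_2$, so every score changes by at most 2. Each of the at most $J$ stages is thus an $\varepsilon/J$-private exponential mechanism.

We maintain the invariant $\operatorname{dist}(V-y,\mathcal A_{t_i})\le(i-1)E_0$ before stage $i$. It implies that some center has score zero. Except with probability $1/(100J)$, the chosen center then has score at most
$$\frac{4J}{\varepsilon}\big(\ln N(t_i,E_0)+\ln 100J\big)\le \frac{t_i}{2},$$
which preserves the invariant. At termination $t_i<t_*$, so $\|V-y\|\le JE_0+t_*$. A union bound over the four vectors completes the proof. □

## 5 Analysis: Finding One Subgroup Is No Easier

**Theorem 2.** *Let $\mathcal L$ be any language. Suppose that a protocol with ratio $\gamma$ and error $E\ge1/\varepsilon$ is $\varepsilon$-private without OT, and that $\varepsilon\le1/\Lambda$ or $E\ge\sqrt n$. Then Protocol 1 estimates all qualities within $\Lambda E$ with probability at least $0.96$.*

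The theorem rests on the following converse to (3), which needs neither of the two alternative conditions.

**Theorem 3.** *If a protocol with ratio $\gamma$ and error $E\ge1/\varepsilon$ is $\varepsilon$-private without OT, then*
$$\ln N(t,E)\le\Lambda\varepsilon t\qquad\text{for all }t\le n/\Lambda .$$

The idea is to give each site a sequence of inputs, which we call a ladder. If the covering number is large, privacy hides every single step along the ladder. Accuracy nevertheless reveals when the sites stand at opposite ends. We first show that this combination requires OT.

### 5.1 Ladders

Fix a large absolute constant $C_0$. Let $T$ be the least power of two that is at least $C_0\gamma^2\ell$, and put $\eta=T^{-C_0}$.

We extend the given protocol by one round. Once $s$ is known, each site sends its local $V_s^+-V_s^-$ plus two-sided geometric noise of scale $1/\varepsilon$. The extended protocol has privacy parameters $(2\varepsilon,O(\delta))$. In the computational case this follows by changing first the input of the protocol and then the count. By (2), on realized profiles the average $\hat q$ of the two messages estimates $q(D,s)$.

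A *ladder* consists of a public random string $w$ and, for each site and each *rung* $a\in\{0,\dots,T\}$, a distribution of databases that depends on $(w,a)$. In $\mathrm{Run}(a,b)$, the string $w$ is drawn, the sites independently draw databases for rungs $a$ and $b$, and they execute the extended protocol. Write $\mathsf A(a,b)$ and $\mathsf B(a,b)$ for their views, including $w$.

- The ladder is *hidden* if, whenever $|a-b|=1$, no test distinguishes $\mathsf B(a,b)$ from $\mathsf B(b,b)$, or $\mathsf A(a,b)$ from $\mathsf A(a,a)$, with advantage above $\eta$. In the computational case this is required of efficient tests and all large $\kappa$.
- The ladder is *visible* if, for some $\tau\ge CE$, each of the following has probability at least $0.98$: in $\mathrm{Run}(0,0)$, $\|q(D,\cdot)\|\le\tau$; in $\mathrm{Run}(T,0)$, $q_{\max}\ge4\gamma\tau$.

For a visible ladder, the test $\hat q>2\tau$ accepts $\mathrm{Run}(0,0)$ with probability at most $0.04$. It accepts $\mathrm{Run}(T,0)$ with probability at least $2/3-0.04$. Its advantage therefore exceeds $1/2$.

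**Lemma 4.** *No visible ladder is hidden from all tests. If a visible ladder is hidden from efficient tests, then io-OT exists.*

*Proof.* For the first claim we follow [4]. Along the path
$$(0,0),(1,0),(1,1),(2,1),\dots,(T,T),$$
consecutive distributions of $(w,\text{transcript})$ are within total variation $\eta$. The endpoints are thus within Hellinger distance $2T\sqrt\eta$. Apply Fact B for each $w$ and average. The distributions at $(0,0)$ and $(T,0)$ are then within total variation $4T\sqrt\eta<1/2$, which contradicts visibility.

Fact B has no direct computational counterpart. For the second claim we instead locate the distance at which hiding first breaks down.

*Finding the distance.* Let $\zeta$ be a small absolute constant, and let $M$ be a large constant depending on $\zeta$. Put $M_i=M^{\log_2T-i}$. Consider the following statements, for $0\le i\le\log_2T$.

> $(S_i)$ Whenever $|a-b|\le2^i$, every efficient test has advantage at most $\zeta$, for all large $\kappa$, between $M_i$ independent copies of $\mathsf B(a,b)$ and $M_i$ copies of $\mathsf B(b,b)$. The same holds for $\mathsf A(a,b)$ and $\mathsf A(a,a)$.

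Statement $(S_0)$ follows by a hybrid argument, since $\eta M_0=T^{\log_2M-C_0}\le\zeta$. Statement $(S_{\log_2T})$ fails by visibility. Choose $i$ such that $(S_i)$ holds and $(S_{i+1})$ fails.

After exchanging the sites if necessary, there are rungs with $|a-b|\le2^{i+1}$ and an efficient test $F$ that separates $M_{i+1}$ copies of $\mathsf B(a,b)$ from as many copies of $\mathsf B(b,b)$. Its advantage exceeds $\zeta$ on an infinite set of $\kappa$, to which we now restrict attention. Let $b'$ be a rung within $2^i$ of both $a$ and $b$.

*A private AND.* Give each site an input bit. Site A uses rung $a$ for bit 1 and rung $b$ for bit 0. Site B uses rung $b$ for bit 1 and rung $b'$ for bit 0. They perform $M_i$ independent runs. This gadget has three properties.

1. If B's bit is 1, B learns A's bit except with probability $\zeta$. It applies $F$ to $M$ blocks of $M_{i+1}$ runs. It then compares the frequency of acceptance with the two acceptance probabilities, which it estimates by simulating both sites.
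2. If B's bit is 0, its views for A's two bits are $2\zeta$-indistinguishable. By $(S_i)$, both are close to copies of $\mathsf B(b',b')$.
3. If A's bit is 0, its views for B's two bits are $\zeta$-indistinguishable, again by $(S_i)$.

*From AND to OT.* This step is in the spirit of Kilian [20]. In one *attempt*, A draws uniform bits $o_0,o_1$ and B draws uniform bits $e,p$. They call the gadget once for each $(f,f')\in\{0,1\}^2$. In that call, A's bit is $[f'=o_f]$ and B's bit is $[(f,f')=(e,p)]$.

Call the attempt *good* if $p\ne o_e$. This event has probability $1/2$ and is independent of $(o_0,o_1,e)$. By property 1, B recognizes it. The sites make $k_0$ independent attempts. Site B announces the first good one and outputs $1-p$, which equals $o_e$. The announcement is correct except with probability $k_0\zeta+2^{-k_0}$.

In a good attempt, A's bit is 0 in the only call where B's bit is 1. By property 3, A's view is $\zeta$-indistinguishable from a view in which all of B's bits are 0. That view is independent of $e$.

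The bit $o_{1-e}$ enters only two calls, and B's bit is 0 in both. By property 2, it is hidden up to advantage $4\zeta$. The remaining attempts can be simulated independently.

All three errors in Fact C are therefore $O(k_0\zeta+2^{-k_0})$. Choose $k_0$ large and then $\zeta$ small. □

### 5.2 Building a Ladder from an Arbitrary Language

We need many descriptions whose counts can be moved independently. We must also prevent all other descriptions from moving much further. Passing to a suitable scale achieves both.

**Lemma 5.** *Let $E\ge1$, $t\le n$ and $N(t,E)>1$. There are $r\ge E$, an integer $d\ge\ln N(t,E)/(C\ell^3)$, descriptions $s_1,\dots,s_d$, reals $\theta_j$, and profiles $y^\sigma\in\mathcal A_t$ for $\sigma\in\{\pm1\}^d$, such that*
$$\|y^\sigma-y^{\sigma'}\|\le4r,\qquad \sigma_j(y^\sigma_{s_j}-\theta_j)\ge r/4 . \tag{4}$$

*Proof.* Since $N(t,t)=1$, some $r=2^iE$ satisfies
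$$\ln N(t,r)-\ln N(t,2r)\ge \ell^{-1}\ln N(t,E).$$
Take a minimum cover of radius $2r$. One of its cubes contains a part of $\mathcal A_t$ that needs at least $N(t,r)/N(t,2r)$ cubes of radius $r$. A maximal subset of this part with pairwise distances above $r$ has at least that many points. Apply Fact A. □

*Proof of Theorem 3.* We may assume $N(t,E)>1$, so $t>E$ and $\varepsilon t\ge1$. Also $Tt\le n/2$. Take the objects of Lemma 5.

*The ladder.* A vector $u\in\{0,\dots,T\}^d$ determines sign vectors $\sigma^1,\dots,\sigma^T$, where $\sigma^l_i=+1$ exactly when $u_i\ge l$. Put
$$Y(u)=\sum_{l=1}^Ty^{\sigma^l}\in\mathcal A_{Tt}.$$
The public string $w$ consists of a uniform index $j\in[d]$ and independent uniform levels $c_i\in[T]$ for $i\ne j$. A site on rung $a$ sets $u_j=a$. For every $i\ne j$, it privately draws $u_i$ uniformly from $\{c_i-1,c_i\}$. Site A realizes $Y(u^A)$ and site B realizes $-Y(u^B)$.

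*The ladder is visible.* In $\mathrm{Run}(T,0)$, each of the $T$ summands contributes at least $r/2$ to $Y(u^A)_{s_j}-Y(u^B)_{s_j}$. By (2), $q_{\max}\ge Tr/4$.

In $\mathrm{Run}(0,0)$, condition on $w$. The vector $\sigma^l$ depends only on the private choices with $c_i=l$. These vectors are therefore independent across $l$, and they are independent and identically distributed at the two sites.

Each quality is thus a sum of $T$ independent symmetric terms, each bounded by $2r$. Put $\tau=Tr/(16\gamma)$. Hoeffding's inequality gives
$$\Pr[\|q(D,\cdot)\|>\tau]\le2R\exp\big(-T/(2048\gamma^2)\big)\le0.02 .$$

*The ladder is hidden if $d$ is large.* By symmetry we consider B's view. Suppose that $b\in\{c-1,c\}$, and that a test $F$ accepts $\mathsf B(c,b)$ with probability more than $\eta$ above that for $\mathsf B(c-1,b)$.

Run the protocol with no special coordinate, so that every $i\in[d]$ receives a random level and private choices. Let $\alpha_i=+1$ if $u_i^A=c_i$, and $\alpha_i=-1$ otherwise. If $c_i=c$ and $u_i^B=b$, let $f_i$ be the output of $F$ on B's view with public string $(i,(c_{i'})_{i'\ne i})$. Otherwise let $f_i=0$.

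The condition on $c_i$ and $u_i^B$ has probability $1/(2T)$. Given this condition and $\alpha_i$, the input of $F$ has exactly the corresponding ladder distribution with $j=i$. Hence $Z=\sum_if_i\alpha_i$ has expectation at least $\eta d/(4T)$. Since $Z\le d$,
$$\Pr\Big[Z\ge\frac{\eta d}{8T}\Big]\ge\frac{\eta}{8T}. \tag{5}$$

Now let A draw $\alpha$ as before but enter the neutral database into the protocol. Then $f$ is independent of $\alpha$. By Hoeffding's inequality, the event in (5) has probability at most $\exp(-\eta^2d/(128T^2))$.

The two inputs of A differ in at most $Tt$ records. Applying privacy $Tt$ times, for each fixed value of all the levels and private choices, gives
$$\frac{\eta}{8T}\le\exp\Big(2\varepsilon Tt-\frac{\eta^2d}{128T^2}\Big). \tag{6}$$
In the computational case there is an additional negligible term. It disappears along the infinitely many $\kappa$ on which $F$ succeeds.

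Inequality (6) implies $d\le T^{O(1)}\varepsilon t$. If $d$ were larger, the ladder would be both hidden and visible, contrary to Lemma 4. The bound on $d$ in Lemma 5 now proves the theorem. □

### 5.3 Restoring the Parameters

Theorem 3 differs from (3) by polylogarithmic factors in $n$ and $\varepsilon$. A halving argument moves these factors into the error.

**Lemma 6.** *Let $\lambda,E\ge1$, and suppose that $\ln N(t,E)\le\lambda\varepsilon t$ for all $t\le n/\lambda$. If $E\ge\sqrt n$, then $E_0\le C\lambda\ell^2E$. If $\lambda\varepsilon\le1/5$, then $E_0\le C\lambda^2\ell^2E$.*

*Proof.* Let $\Delta$ be such that every list of at most $n$ vectors $\pm v(x)$ has a signed sum of norm at most $\Delta$. Random signs give $\Delta\le C\sqrt{n\ell}$, which suffices in the first case.

In the second case we use Beck's partial coloring method [5]. Take $t\le n/\lambda$ vectors. Their $2^t$ signed sums lie in at most $e^{t/5}$ cubes of radius $E$, so one cube receives at least $e^{0.49t}$ signings. A Hamming ball of radius $t/10$ has at most $e^{0.33t}$ elements. Two of these signings therefore differ in more than $t/10$ places.

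Half their difference signs more than a tenth of the vectors, with a sum of norm at most $E$. Repeating on the unsigned vectors gives norm $C\ell E$. Splitting a longer list into $O(\lambda)$ groups gives $\Delta\le C\lambda\ell E$. This bound is trivial if $n<\lambda$.

Now take $y\in\mathcal A_t$, sign its terms as above, and keep the smaller sign class. This gives $y'\in\mathcal A_{\lfloor t/2\rfloor}$ with $\|y-2y'\|\le\Delta$. After $i$ repetitions,
$$N\big(t,2^i(E+\Delta)\big)\le N\big(\lfloor t/2^i\rfloor,E\big).$$
Choose $2^i\in[16J\lambda,32J\lambda)$. Then (3) holds with radius $2^i(E+\Delta)$, which gives both bounds. □

*Proof of Theorem 2.* Apply Lemma 6 with $\lambda$ equal to the factor in Theorem 3. Then apply Proposition 1, noting that $t_*\le C\ell^2E$. □

## 6 Other Settings

### 6.1 Approximate Differential Privacy

Inequality (6) applies privacy many times and becomes useless for typical $\delta>0$. We replace it with a tracing argument, which needs a smoother ladder. Put $H=\ln(2|X|)$.

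**Theorem 7.** *Let $\delta\le1/(\Lambda n)$. If a protocol with ratio $\gamma$ and error $E\ge1/\varepsilon$ is $(\varepsilon,\delta)$-private without OT, then*
$$\ln N\big(t,\Lambda(E+\sqrt t)\big)\le\Lambda\varepsilon t\sqrt H\qquad\text{for all }t\le n/2 .$$
*Consequently, Protocol 1 estimates all qualities within $\Lambda\sqrt H(E+\sqrt n)$ with probability at least $0.96$.*

*Proof.* The consequence follows from the first case of Lemma 6. For the inequality, apply Lemma 5 with radius $\Lambda(E+\sqrt t)$.

*A smooth family.* Each $y^\sigma$ is $t$ times the mean of a distribution on $\{\pm v(x):x\in X\}$. Let $\mathcal P$ be the convex hull of these distributions. For $P\in\mathcal P$, let $y(P)$ be $t$ times its mean, and put
$$\mu(P)_j=4\big(y(P)_{s_j}-\theta_j\big)/r.$$
The vectors $y(P)$ are within $4r$ of each other. By (4) and hyperplane separation, $\mu(\mathcal P)$ contains $[-1,1]^d$.

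Put $\rho=C_1H/d$ for a large constant $C_1$. For $G\in[-1,1]^d$, let $P_G$ minimize
$$-\mathrm{entropy}(P)+\rho\,|\mu(P)-G|_2^2$$
over $\mathcal P$. Entropies lie in $[0,H]$, so
$$|\mu(P_G)-G|_2^2\le d/C_1. \tag{7}$$
Write $\Delta\mu=\mu(P_G)-\mu(P_{G'})$. Adding the first-order optimality conditions at $G$ and $G'$ gives
$$\mathrm{KL}(P_G\|P_{G'})+\mathrm{KL}(P_{G'}\|P_G)\le2\rho\langle\Delta\mu,G-G'\rangle-2\rho|\Delta\mu|_2^2\le\tfrac\rho2|G-G'|_2^2 .$$
By Cauchy–Schwarz and $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$, every function $g$ then satisfies, for almost every $G$,
$$|\nabla_G\,\mathbb E_{P_G}g|_2^2\le2\rho\,\mathbb E_{P_G}g^2. \tag{8}$$

For $z\in[-\frac12,\frac12]^d$, draw independent $G_i\in[-1,1]$ with densities $(1+z_i\operatorname{sign}G_i)/2$, and then draw $Y\sim P_G$. Let $P^z$ be the law of $Y$. It is multilinear in $z$. Its score is
$$S_i(Y)=\partial_{z_i}\ln P^z(Y)=\mathbb E[\chi_i\mid Y],\qquad \chi_i=\frac{\operatorname{sign}G_i}{1+z_i\operatorname{sign}G_i}.$$
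The $\chi_i$ are independent, centered and bounded by 2.

The densities of the $G_i$ lie in $[1/4,3/4]$. The law of $G$ therefore satisfies a Poincaré inequality with an absolute constant. For $g=\langle f,S\rangle$ with $f\in\mathbb R^d$, inequality (8) gives
$$\mathbb Eg^2=\operatorname{Cov}\big(\mathbb E[g\mid G],\langle f,\chi\rangle\big)\le C\sqrt{\rho\,\mathbb Eg^2}\;|f|_2 .$$
Hence
$$\mathbb E\langle f,S\rangle^2\le CH\qquad\text{for all }f\in\{0,1\}^d. \tag{9}$$

*The ladder.* Choose $j$ and the levels $c_i$ as before. A site on rung $a$ sets $u_j=a$. For $i\ne j$, it chooses with equal probability between $u_i=c_i-1$, $u_i=c_i$, and a uniform real $u_i\in[c_i-1,c_i]$. It puts $z_i=u_i/T-1/2$ and draws $t$ independent samples from $P^z$. Site A realizes their sum, and site B realizes the negative of its own sum. With probability at least $0.995$, sampling changes all qualities by at most $C\sqrt{t\ell}$.

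*The ladder is visible.* Consider $\mathrm{Run}(T,0)$. Given $j$, each site's $G$ has density at most $3/2$ relative to the uniform distribution, and $\mathbb EG_j=z_j/2$. Averaging (7) over $j$ gives
$$\mathbb E\,|\mu(P^z)_j-z_j/2|\le\tfrac32C_1^{-1/2}.$$
With probability at least $0.99$, the two sites' values of $\mu_j$ thus differ by at least $1/4$. After sampling, $q_{\max}\ge r/64$.

In $\mathrm{Run}(0,0)$, condition on $w$. Each site's $z$ is a common point $z^0$ plus independent symmetric perturbations $\xi_i$ of size at most $1/(2T)$. The function $z\mapsto y(P^z)_s$ is the multilinear extension of a function whose range has length at most $4r$. Its biased Fourier expansion at $z^0$ reads
$$y(P^z)_s-y(P^{z^0})_s=\sum_{I\ne\emptyset}a_I\prod_{i\in I}\frac{\xi_i}{\sqrt{1-(z^0_i)^2}},\qquad\sum_Ia_I^2\le16r^2 .$$
Condition on the $|\xi_i|$ and apply Bonami's inequality [25], namely $\|\sum_I b_I\prod_{i\in I}\sigma_i\|_p^2\le\sum_I(p-1)^{|I|}b_I^2$ for uniform signs. The $L_p$ norm of the expansion is then at most $4r\sqrt p/T$ for $2\le p\le T^2$.

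Take $p=C\ell$ and a union bound over $s$. With probability at least $0.98$, all qualities have absolute value at most
$$Cr\sqrt\ell/T+C\sqrt{t\ell}\le r/(256\gamma).$$
The ladder is thus visible with $\tau=r/(256\gamma)$.

*The ladder is hidden if $d$ is large.* Let $F$ have advantage $\beta$ between $\mathsf B(c,b)$ and $\mathsf B(c-1,b)$. Run the experiment with no special coordinate. Define $f_i$ as in Section 5.2, except that $f_i=0$ unless A drew $u_i$ from the continuous alternative.

Given all levels, alternatives and B's choices, $\mathbb Ef_i$ is a polynomial in A's vector $z$. Integrating its derivative over $u_i\in[c-1,c]$ gives
$$\frac{\beta d}{9}=\mathbb E\sum_i\partial_{z_i}\mathbb Ef_i=\sum_{l=1}^t\mathbb E\langle f,S(Y_l)\rangle, \tag{10}$$
where $Y_1,\dots,Y_t$ are A's samples.

Let $f'$ come from a run in which $Y_l$ is replaced by an independent copy. Then $\langle f',S(Y_l)\rangle$ has mean zero, and by (9) its expected absolute value is at most $C\sqrt H$. The replacement changes at most two records, and both inner products are bounded by $2d$. Apply privacy to their positive and negative parts:
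$$\mathbb E\langle f,S(Y_l)\rangle\le C\big(\varepsilon\sqrt H+\delta d\big).$$
Since $f$ has a finite range, this also holds computationally, up to a negligible term.

By (10), $\beta\le C(\varepsilon t\sqrt H/d+\delta t)$. The assumption on $\delta$ makes the second term smaller than $\eta/3$. The ladder is therefore hidden unless $d\le T^{O(1)}\varepsilon t\sqrt H$. Lemmas 4 and 5 complete the proof. □

### 6.2 A Trusted Helper

The protocols of [12] rely on a third party. We now allow a fully trusted helper, which may compute anything and may talk to A without limit. Privacy is required only of the two sites' views.

**Theorem 8.** *Consider a protocol with ratio $\gamma$ and error $E$, and let $t\le n/\Lambda$.*

1. *Suppose that it is statistically $\varepsilon$-private, that $E\ge1/\varepsilon$, and that the conversation between the helper and B has at most $2^k$ possible values. Then $\ln N(t,E)\le\Lambda(\varepsilon t+k)$.*
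2. *Suppose that there is no helper and no privacy requirement, that $E\ge1$, and that the transcript has at most $2^k$ possible values. Then $\ln N(t,E)\le\Lambda(k+1)$.*

*Proof.* For part 1, merge the helper with A. The transcript of the resulting two-party protocol is determined by B's view. It is also determined by A's original view together with the helper's conversation with B.

A union bound over the values of that conversation multiplies the right side of (6) by $2^k$. Thus, if $d>T^{O(1)}(\varepsilon t+k)$, consecutive transcripts on the path in Lemma 4 are within total variation $\eta$. The first part of that lemma uses only this closeness and visibility.

For part 2, let the final round send exact counts, which adds $O(\ell)$ bits. Take the union bound over the entire transcript instead of using privacy. □

The set $\mathcal A_n$ is contained in a sum of $O(\Lambda)$ copies of $\mathcal A_{\lfloor n/\Lambda\rfloor}$ when $n\ge\Lambda$. Part 2 therefore gives $\ln N(n,\Lambda E)\le\Lambda(k+1)$, which is trivial for smaller $n$. Even without privacy, a single message naming centers for $V^+$ and $V^-$ is thus as good as any interactive strategy in the worst case, up to factors $\Lambda$ in length and error.

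### 6.3 Conjunctive Descriptions

Now let $X=\{0,1\}^m$, and let $\mathcal L$ consist of all conjunctions of at most $L$ attribute-value constraints. Here $L$ is fixed, and constants, including the exponent in $\Lambda$, may depend on it. The following packing is in the style of [19].

**Lemma 9.** *There is $c_L>0$ such that, for all large $m$, every power of two $K\le\max\{1,c_Lm^{L-1}\}$ and every integer $u\ge1$,*
$$\ln N\big(uK,\,c_Lu\sqrt K\big)\ge c_LKm .$$

*Proof.* Give $K$ records distinct addresses in $\mathbb F_2^{\log_2K}$, and split the address bits evenly into $L-1$ blocks. Use one attribute for every linear function of a single block. This takes at most $m/2$ attributes. For $L=1$ no addresses are needed.

Fill $\lfloor m/2\rfloor$ further attributes from a code of $2^{\Omega(Km)}$ binary matrices, any two of which differ in a quarter of their entries. Two such matrices differ in at least $K/4$ entries of some column. By Parseval's identity, the difference of these columns has inner product at least $\sqrt K/2$, in absolute value, with some character of the address.

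That character times the column's attribute is a signed sum of at most $2^{L-1}$ descriptions. The count of some description therefore differs by at least $\sqrt K/2^L$. Repeating every record $u$ times gives the required packing. □

Define
$$\Phi=\min\Big\{n,\sqrt{\tfrac{nm}{\varepsilon}},\tfrac{m^{(L+1)/2}}{\varepsilon}\Big\},\qquad \Phi'=\min\Big\{n,\sqrt{\tfrac{n\sqrt m}{\varepsilon}},\tfrac{m^{L/2}}{\varepsilon}\Big\}.$$

**Corollary 10.**

1. *Protocol 1 has error at most $\Lambda\Phi$. No protocol with ratio $\gamma$ and error $1/\varepsilon\le E\le\Phi/\Lambda$ is $\varepsilon$-private without OT.*
2. *For $0<\delta\le1/(\Lambda n)$, publishing achieves error $\Phi'\cdot\mathrm{polylog}(nm/\delta)$. No protocol with ratio $\gamma$ and error $1/\varepsilon\le E\le\Phi'/\Lambda$ is $(\varepsilon,\delta)$-private without OT.*
3. *If $n\ge\Lambda m^L/\varepsilon$ and $1/\varepsilon\le E\le\Phi/\Lambda$, then a statistically $\varepsilon$-private protocol with a helper needs $k\ge m^L/\Lambda$.*

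*Proof.* Sampling terms of a profile, and counting all integer vectors, give
$$\ln N(t,E)\le C\ell\min\{mt^2/E^2,\ m^L\}.$$
Substituting into (3) and Proposition 1 gives the first upper bound. The second follows by taking the best of three methods: publishing nothing, private multiplicative weights [17], and Gaussian noise. Up to logarithms, their errors are $n$, $\sqrt{n\sqrt{\log|X|}/\varepsilon}$ and $\sqrt R/\varepsilon$.

For the lower bounds, let $\lambda$ be the largest of the factors in Theorems 3, 7 and 8. If the stated range of $E$ is nonempty, then $m$ and $n$ exceed any prescribed power of $\lambda$.

For part 1, choose
$$u=\big\lfloor\min\{c_Lm/(2\lambda\varepsilon),\ n/\lambda\}\big\rfloor,$$
and take the largest admissible $K$ with $t=uK\le n/\lambda$. Then $c_LKm\ge2\lambda\varepsilon t$ and $c_Lu\sqrt K\ge\Phi/\Lambda$. Lemma 9 now contradicts Theorem 3.

Under the hypothesis of part 3, the same choice has $K=\Theta(m^{L-1})$. Theorem 8 then gives $\lambda k\ge c_LKm/2$.

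For part 2, replace $m$ by $\sqrt m/2$ in the definition of $u$. Since $u$ exceeds a large multiple of $\lambda^2$, we have $c_Lu\sqrt K\ge\lambda(E+\sqrt t)$. Lemma 9 then contradicts Theorem 7. □

### 6.4 Collusion, and the Contrast with Support

Suppose that $S$ sites want privacy against every coalition of at most $\lceil S/2\rceil$ of them. Split the sites into two such coalitions. Give data to one site in each, and neutral databases to the rest. This produces a two-site protocol, so Theorems 2, 3 and 7 apply unchanged. Splitting messages and routing them along different paths cannot avoid the bounds.

The situation differs for a quality such as support, which is a sum of nonnegative local terms. There each site can nominate a local winner by the exponential mechanism, and a noisy comparison picks the better nominee. This gives ratio 2 and error $O(\log R/\varepsilon)$ without cryptography. Theorem 2 shows that for subgroup quality no polylogarithmic ratio offers such a shortcut.

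## 7 Conclusions

For every finite language, and in the parameter ranges of Theorem 2, two sites that want pure differential privacy have essentially two options. They can accept the error of publishing every count. Alternatively, they can use a protocol that implies infinitely-often OT; OT itself already suffices for the accuracy of a trusted curator. For conjunctions on large databases, a helper that takes the place of OT must handle nearly one bit per subgroup. The workload of the third party in [12] is thus necessary in the statistical setting up to polylogarithmic factors, even when differentially private leakage and substantial error are accepted.

The bounds concern worst-case data, and we have not optimized the polylogarithmic factors. Protocol 1 is not efficient in the size of the language or the domain.

Several questions remain open. Does Theorem 2 hold for constant $\varepsilon$ and errors below $\sqrt n$? Can io-OT be replaced by OT for all security parameters? Finally, under approximate privacy we have matched selection with publishing for conjunctions, but for a general language a factor $\sqrt{\log|X|}$ still separates our bounds.
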